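# Optimal plans for the order 2 quantum Wasserstein distance can require quadratically many atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order 2 quantum Wasserstein distance between two density matrices of size $n$ is attained by a transport plan made of finitely many pairs of pure states. We ask how many pairs are needed. Classical transport on $n$ points needs at most $2n-1$. We show that the quantum answer is $\Theta(n^2)$: $n^2$ pairs always suffice, and on a nonempty open set of states every optimal plan has at least $\frac{7}{64}n^2-O(n)$ pairs. The lower bound holds even for the rank of every optimal coupling. It comes from two real determinantal curves with quadratically many tangencies along a single arc.

## 1 Introduction

Sparsity is a basic feature of optimal transport. A coupling of two probability vectors of length $n$ has $n^2$ entries, but for every cost some optimal coupling has at most $2n-1$ nonzero entries. This persists when one minimizes a linear cost over all bipartite quantum states with given marginals, since the extreme points of that set have rank at most $\sqrt{2n^2-1}$ [Par05].

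Tóth and Pitrik [TP23] and Beatty and Stilck França [BF26] restrict the minimization to separable couplings. A transport plan is then a weighted list of pairs of pure states. For the squared Frobenius cost one obtains the order 2 quantum Wasserstein distance $W_2$. For qubits it is a function of the fidelity [TP25], and Miller [Mil26] proved that it is a metric in every dimension.

Chhatoi and Magron [CM25] wrote $W_2^2$ as a Generalized Moment Problem and approximated it by the moment-SOS hierarchy. A convergence rate is given in [Mag25]. They obtain a finite optimal plan from Tchakaloff's theorem, and they propose extracting such a plan from a flat moment matrix.

In this note we ask how large the extracted object must be. Carathéodory's theorem gives an optimal plan with at most $2n^2$ atoms [BF26], or $2n^2-1$ after removing a redundant constraint [Mil26]. These bounds ignore the cost, which is unitarily invariant and very special, and we know of no superlinear lower bound. The closest results appear to be the study of ranks of unrestricted optimal qubit couplings in [BEŻ23], and the extreme unital entanglement breaking channels of ranks between $n$ and $2n-2$ in [BDS26].

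Our lower bound uses several existing ideas. Bounding Carathéodory numbers through nonnegative polynomials with many zeros is the method of [RS18, dDK21]. The difficulty here is that the quartic part of the polynomial is prescribed. Our certificate of nonnegativity is a one-parameter version of the block matrix in [Mil26, Section 5]. The zeros come from an oscillating perturbation of a reducible curve, as in Hilbert's construction of real curves [Hil91]. They are converted into matrices by a determinantal representation, in the spirit of [HV07].

**Outline and contributions.** Section 2 fixes notation and states the problem. In Section 3.1 we show that $n^2$ atoms always suffice, and that $4n-2$ suffice for commuting states. In Section 3.2 we construct the two curves. Section 3.3 contains the main result, Theorem 8: with $k=\lfloor n/8\rfloor$, there is a nonempty open set of pairs of states whose optimal couplings all have rank at least $7k^2-15k$. Section 4 gives consequences for the moment-SOS hierarchy.

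## 2 Preliminaries and problem statement

### 2.1 Preliminaries on polynomials and matrix pencils

Let $\mathcal P_m$ be the space of real polynomials in two variables of degree at most $m$ in each variable. We compactify the quadrant $a,b\ge0$ by setting $a=u/(1-u)$ and $b=v/(1-v)$. For $p\in\mathcal P_m$ put
$$\tilde p(u,v)=(1-u)^m(1-v)^m\,p(a,b).$$
This is a linear bijection of $\mathcal P_m$, compatible with products $\mathcal P_m\times\mathcal P_{m'}\to\mathcal P_{m+m'}$.

A *datum* is a tuple $q=(A,R,B,S,C)$ of real $m\times m$ matrices, the first four of which are symmetric. For $a,b\ge0$ and $s=\sqrt{a+b}$, let
$$M_q(a,b)=\begin{pmatrix}A+bR&-sC\\-sC^T&B+aS\end{pmatrix},\qquad D_q=\det M_q=\det\begin{pmatrix}A+bR&-C\\-(a+b)C^T&B+aS\end{pmatrix}.$$
In the last matrix, $a$ occurs in only $m$ rows and $b$ in only $m$ columns, so $D_q\in\mathcal P_m$. On $[0,1]^2$ define
$$\tilde M_q(u,v)=\begin{pmatrix}(1-v)A+vR&-\tilde sC\\-\tilde sC^T&(1-u)B+uS\end{pmatrix},\qquad \tilde s=\sqrt{u(1-v)+v(1-u)}.$$
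This matrix has determinant $\tilde D_q$, is congruent to $M_q(a,b)$ when $u,v<1$, and equals $R\oplus S$ at $(1,1)$.

A datum is *normalized* if $R=S=I$. When $R,S\succ0$, congruence by $R^{-1/2}\oplus S^{-1/2}$ normalizes $q$ and multiplies $D_q$ by a positive constant.

We use standard facts on semialgebraic dimension [BCR98] and two facts from linear algebra.

- **(F1)** Let $M$ be real positive semidefinite with kernel $\mathbb Rw$, $w\neq0$. Its adjugate is $\pi ww^T$ for some $\pi>0$. Hence the derivative of $\det$ at $M$ in the direction $\dot M$ is $\pi\,w^T\dot Mw$.
- **(F2)** If $P$ and $Q$ have no common eigenvalue, then $PX=XQ$ forces $X=0$. If $P$ and $Q$ are $m\times m$ and each has simple eigenvalues, the solutions $X$ form a space of dimension at most $m$.

### 2.2 Size and rank of quantum transport plans

Let $\mathcal D(\mathbb C^n)$ be the set of positive semidefinite $n\times n$ matrices of trace one.

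**Definition 1** ([BF26]). A *transport plan* between $\rho,\nu\in\mathcal D(\mathbb C^n)$ is a finite family of *atoms* $(\omega_\ell,x_\ell,y_\ell)$, with $\omega_\ell>0$ and unit vectors $x_\ell,y_\ell\in\mathbb C^n$, such that $\sum_\ell\omega_\ell x_\ell x_\ell^*=\rho$ and $\sum_\ell\omega_\ell y_\ell y_\ell^*=\nu$. Its cost is $\sum_\ell\omega_\ell f(x_\ell,y_\ell)$, where
$$f(x,y)=\|xx^*-yy^*\|_F^2=2-2|x^*y|^2 .$$
The minimal cost is $W_2^2(\rho,\nu)$.

This is the cost described in the introduction of [CM25]. The displayed formula there carries a conjugation bar, which we read as the adjoint.

The *coupling* of a plan is the separable state $\tau=\sum_\ell\omega_\ell\,x_\ell x_\ell^*\otimes y_\ell y_\ell^*$. The cost and the marginals are linear in $\tau$, and separable states form a compact convex set. Hence the minimum is attained, and $W_2^2$ is convex and lower semicontinuous. An *optimal coupling* is the coupling of an optimal plan. The range of $\tau$ is spanned by the vectors $x_\ell\otimes y_\ell$, so a plan has at least $\operatorname{rank}\tau$ atoms.

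Our problem is to estimate the least integer $N(n)$ such that every pair in $\mathcal D(\mathbb C^n)^2$ has an optimal plan with at most $N(n)$ atoms.

## 3 Main results

### 3.1 Upper bounds

Unitary invariance saves half of the Carathéodory bound.

**Theorem 2.** *One has $N(n)\le n^2$.*

*Proof.* Let $\mathcal E$ be the affine space of pairs of Hermitian matrices of trace one. Take an optimal plan between $\rho$ and $\nu$. Append atoms of weight zero until the points $(x_\ell x_\ell^*,y_\ell y_\ell^*)$ affinely span $\mathcal E$. Let $O_\ell\subset\mathcal E$ be the orbit of the $\ell$-th point under simultaneous unitary conjugation. It is a compact semialgebraic manifold on which the cost is a constant $f_\ell$. With $\Delta$ the simplex of weights, define
$$\Pi:\Delta\times\prod_\ell O_\ell\to\mathcal E,\qquad \Pi(\omega,P)=\sum_\ell\omega_\ell P_\ell .$$

Fix $\varepsilon>0$. Moving the weights of our plan by at most $\varepsilon$ sweeps out a subset of $\mathcal E$ with nonempty interior. By Sard's theorem, this subset contains a point $e$ that is a regular value of $\Pi$ on $\Delta'\times\prod_\ell O_\ell$ for every relatively open face $\Delta'$ of $\Delta$.

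Given real numbers $\theta_\ell$, minimize $\sum_\ell\theta_\ell\omega_\ell$ on the compact set $\Pi^{-1}(e)$. Let $(\omega,P)$ be a minimizer and let $J$ be the support of $\omega$. The Lagrange conditions give an affine function $\varphi$ on $\mathcal E$ such that, for each $\ell\in J$, the point $P_\ell$ is critical for $\varphi|_{O_\ell}$ and $\varphi(P_\ell)=\theta_\ell$.

Write $\varphi(\rho',\nu')=\operatorname{Tr}(\Lambda\rho'+\Gamma\nu')$ with $\Lambda,\Gamma$ Hermitian and $\operatorname{Tr}\Lambda=0$. Simultaneous unitary conjugation preserves the critical values. It brings $(\Lambda,\Gamma)$ into the space where $\Lambda$ is diagonal and traceless and the first row of $\Gamma$ is real. This space has dimension $(n-1)+(n^2-n+1)=n^2$. Each $\varphi$ has finitely many critical values on $O_\ell$. Thus $(\theta_\ell)_{\ell\in J}$ lies in a semialgebraic subset of $\mathbb R^J$ that depends only on $J$ and has dimension at most $n^2$.

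Choose $\theta$ within $\varepsilon$ of $(f_\ell)_\ell$ and avoiding these sets for all $J$ with $|J|>n^2$. The minimizer is then a plan with at most $n^2$ atoms. Its marginals are within $O(\varepsilon)$ of $(\rho,\nu)$, and its cost is at most $W_2^2(\rho,\nu)+O(\varepsilon)$. Let $\varepsilon\to0$ and pass to a convergent subsequence of these plans. ∎

Commuting states admit optimal plans of linear size.

**Theorem 3.** *If $\rho\nu=\nu\rho$, some optimal plan has at most $4n-2$ atoms.*

*Proof.* Assume that $\rho$ and $\nu$ are diagonal. We modify an optimal plan without increasing its cost or changing the diagonals of its marginals.

First replace every coordinate by its modulus. For an atom with vectors $x,y$, discard the indices where both vanish and consider the polytope
$$\Big\{c\ge0:\ \sum_j c_jx_j^2=\sum_j c_jy_j^2=1\Big\}.$$
It contains the all-ones vector, and its vertices have at most two nonzero entries. The pair $((\sqrt{c_j}x_j)_j,(\sqrt{c_j}y_j)_j)$ has marginal diagonals linear in $c$ and cost concave in $c$. We may therefore split the atom into atoms supported on at most two coordinates.

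Next reoptimize the weights. This is a linear program with at most $2n-1$ independent equality constraints, so $2n-1$ atoms suffice. Finally split each atom into two halves, and in one half flip the sign of one supporting coordinate in both vectors. This cancels the off-diagonal entries and restores the marginals $\rho,\nu$. ∎

### 3.2 Two determinantal curves with many tangencies

Fix $k\ge1$ and put $m=2k$. Let $h_0=b-a$. For $1\le j<m$ let $\mu_j=j/m$ and
$$\alpha_j=\kappa_j(b+1-\mu_j),\qquad\beta_j=a+1+\mu_j,\qquad h_j=\alpha_j\beta_j-(a+b).$$

Suppose first that all $\kappa_j=1$. Then $h_j=ab+1+\mu_j(b-a)-\mu_j^2$ and $\tilde h_j(u,u)=u^2+(1-\mu_j^2)(1-u)^2$. The common zeros of $h_0$ and $h_j$ satisfy $a=b$ and $a^2=\mu_j^2-1$. For $1\le j<l$, those of $h_j$ and $h_l$ satisfy $b-a=\mu_j+\mu_l$ and $(a+b)^2=(\mu_j-\mu_l)^2-4$. Consequently:

- all $h_j$ are irreducible, and $\tilde h_j(u,u)>0$ on $[0,1]$ for $j\ge1$;
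- for $0\le j<l<m$, the curves $h_j=0$ and $h_l=0$ meet transversally at two conjugate points $\chi_{jl},\bar\chi_{jl}$. Both coordinates of these points are nonreal, and no third curve passes through them.

These properties are open. We fix *distinct* numbers $\kappa_j$ close to $1$ for which they hold, and put $h=h_0h_1\cdots h_{m-1}$.

Let $q_0^\pm$ be the data with $A+bR=\operatorname{diag}(\alpha_j)$, $B+aS=\operatorname{diag}(\beta_j)$ and $C=I$, where
$$(\alpha_0,\beta_0)=(2b,1)\ \text{ for }q_0^+,\qquad(\alpha_0,\beta_0)=(1,2a)\ \text{ for }q_0^-.$$
Then $D_{q_0^\pm}=\pm h$. We first show that perturbations of $h$ still have representations of both kinds.

**Lemma 4.** *Let $g\in\mathcal P_m$ vanish at no $\chi_{jl}$, and let $g_\varepsilon\to g$ in $\mathcal P_m$ as $\varepsilon\to0$. For either sign and all small $\varepsilon>0$, there are data $q_\varepsilon\to q_0^\pm$ such that $D_{q_\varepsilon}=\pm(h-\varepsilon^2g_\varepsilon)$ and the map $q\mapsto D_q\in\mathcal P_m$ has surjective differential at $q_\varepsilon$.*

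*Proof.* We treat the sign $+$. For the other sign, replace $h_0,g,g_\varepsilon$ by their negatives.

Take $q=q_0^++\varepsilon e+\varepsilon^2d$. Here $d$ is a datum of diagonal matrices, and $e=(E,E',0,0,0)$ with $E,E'$ symmetric and zero on the diagonal. Put $e_{jl}=E_{jl}+bE'_{jl}$. Since $B+aS$ and $C$ remain diagonal,
$$D_q=\det\big[(A+bR)(B+aS)-(a+b)C^2\big]=h+\varepsilon^2F(\varepsilon,d,e),$$
where $F$ is a polynomial map into $\mathcal P_m$ and
$$F(0,d,e)=\sum_jp_j\frac h{h_j}-\sum_{j<l}e_{jl}^2\,\beta_j\beta_l\frac h{h_jh_l}.\tag{1}$$
In this formula $p_j=\dot\alpha_j(b)\beta_j+\alpha_j\dot\beta_j(a)-2\dot c_j(a+b)$. The affine functions $\dot\alpha_j,\dot\beta_j$ and the scalar $\dot c_j$ are given by the entries of $d$, and are arbitrary.

Each $p_j$ ranges over all of $\mathcal P_1$. Indeed, for $j\ge1$ its first two terms give all elements vanishing at $(-1-\mu_j,\mu_j-1)$, where $a+b\neq0$. For $j=0$ they give the span of $1,b,ab$, or of $1,a,ab$ for the other sign.

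Let $\operatorname{ev}:\mathcal P_m\to\mathbb C^{m(m-1)/2}$ be evaluation at the points $\chi_{jl}$. The value of (1) at $\chi_{jl}$ is a nonzero constant times $e_{jl}(\chi_{jl})^2$. The numbers $e_{jl}(\chi_{jl})$ range independently over $\mathbb C$, because the $b$-coordinates are nonreal. Hence $\operatorname{ev}$ is onto, and its kernel has real dimension $(m+1)^2-m(m-1)=3m+1$.

The first sum in (1) lies in this kernel. It vanishes only if $p_j=\lambda_jh_j$ for constants $\lambda_j$ with $\sum_j\lambda_j=0$. It therefore fills a space of dimension $4m-(m-1)=3m+1$, which is the whole kernel.

We can now solve $F(0,d,e)=-g$ by choosing first $e$ and then $d$. At the solution all $e_{jl}(\chi_{jl})$ are nonzero. The differential of $F$ in $(d,e)$ is then onto, since its image contains $\ker\operatorname{ev}$ and its composition with $\operatorname{ev}$ is onto. The implicit function theorem gives nearby solutions of $F(\varepsilon,d,e)=-g_\varepsilon$ at which this differential is still onto. For $\varepsilon>0$, its image is contained in the image of the differential of $q\mapsto D_q$. ∎

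**Lemma 5.** *There are normalized data $q^\pm=(A^\pm,I,B^\pm,I,C^\pm)$, a path $\mathcal C\subset[0,\infty)^2$ along which $a+b$ increases strictly from $0$ to $\infty$, and $K=4k^2$ distinct points $\zeta_i=(a_i,b_i)\in\mathcal C\setminus\{(0,0)\}$ with the following properties, where $M^\pm=M_{q^\pm}$ and $D^\pm=D_{q^\pm}$.*

1. *The matrices $M^\pm$ are positive definite on $\mathcal C$ except at the $\zeta_i$, where they are positive semidefinite with one-dimensional kernel.*
2. *$\pm(\partial_b-\partial_a)D^\pm(\zeta_i)>0$ for all $i$.*
3. *$D^+$ and $D^-$ are coprime.*
4. *Evaluation of $\mathcal P_m$ at the $\zeta_i$ has rank at least $3k^2+k$, and $q\mapsto D_q$ has surjective differential at $q^+$.*
5. *Each of $A^\pm,B^\pm$ has simple eigenvalues, and each of $C^\pm$ is invertible with simple singular values.*

*Proof.* **The path.** Let
$$g=a\prod_{j=1}^{m-1}(a-j)\prod_{j=m}^{2m-2}(b-j),\qquad H=h-\varepsilon^2g .$$
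The polynomial $g$ vanishes at no $\chi_{jl}$. The function $\tilde g(u,u)$ has $2m$ simple zeros in $[0,1]$, including both endpoints. It is positive on $m$ of the intervals between them.

Since $\tilde h=(v-u)\tilde h_1\cdots\tilde h_{m-1}$, we have $\partial_v\tilde h>0>\partial_u\tilde h$ on a strip $\{0\le u\le1,\ |v-u|\le\delta\}$ with $0<\delta<1$. For small $\varepsilon$ the same inequalities hold for $\tilde H$. Its zero set in the strip is then the graph of a strictly increasing function $\gamma$, which tends uniformly to the identity as $\varepsilon\to0$. Moreover $\gamma(u)-u$ has the sign of $\tilde g(u,u)$. In particular $\gamma(0)=0$ and $\gamma(1)=1$. Let $\mathcal C$ be the graph over $[0,1)$, in the coordinates $(a,b)$.

**The points.** Choose $0<\delta_1<\dots<\delta_k$ smaller than the maximum of $\gamma(u)-u$ on each of its $m$ intervals of positivity. Each line $v-u=\delta_l$ meets the graph in at least $2m$ points. There are no more, because $\tilde H(u,u+\delta_l)$ has degree at most $2m$ and is nonzero at $u=0$. These $2mk=K$ points are the $\zeta_i$. Set
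$$G=\prod_{l=1}^k\big(b-a-\delta_l(1+a)(1+b)\big)\in\mathcal P_k,\qquad\text{so that}\qquad\tilde G=\prod_{l=1}^k(v-u-\delta_l).$$

**The data.** The coefficients of $G$ are bounded independently of $\varepsilon$. Lemma 4 with $g_\varepsilon=g\mp\varepsilon G^2$ gives data $q^\pm\to q_0^\pm$ with
$$D_{q^\pm}=\pm H+\varepsilon^3G^2.\tag{2}$$
We verify the five properties for small $\varepsilon$.

For $u\in[0,1]$, the matrix $\tilde M_{q_0^\pm}(u,u)$ splits into $2\times2$ blocks with positive traces and with determinants $0,\tilde h_1(u,u),\dots,\tilde h_{m-1}(u,u)$. So it has $2m-1$ positive eigenvalues. By compactness, $\tilde M_{q^\pm}$ has at least $2m-1$ positive eigenvalues on the whole graph of $\gamma$. Its determinant there is $\varepsilon^3\tilde G^2$, which proves property 1. At $(1,1)$ the same argument gives $R^\pm,S^\pm\succ0$. We may therefore normalize both data, which does not affect properties 1–4.

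At $\zeta_i$ the gradient of (2) is $\pm\nabla H$, and $\partial_bH>0>\partial_aH$ there. This is property 2.

A common factor of $D^+$ and $D^-$ divides both $G^2$ and $H$. The displayed factors of $G$ are irreducible, as their $2\times2$ coefficient matrices are invertible. None divides $H$, since $\tilde H(0,\delta_l)\neq0$. This is property 3.

For property 4, consider the polynomials $p(u,v)\prod_{l'<l}(v-u-\delta_{l'})$ with $p\in\mathcal P_{m-l+1}$. They vanish on the first $l-1$ lines. On the $l$-th line they give all polynomials in $u$ of degree at most $2(m-l+1)$. The rank of the evaluation map is thus at least $\sum_{l=1}^k2(m-l+1)=3k^2+k$. Surjectivity of the differential is part of Lemma 4.

Finally, we express the normalized matrices through the data before normalization. The eigenvalues of the normalized $A$ are the negatives of the roots of $\det(A+bR)$. On the projective line these roots are close to the distinct points $\mu_j-1$ for $1\le j<m$, together with one of $0,\infty$. The same argument applies to $B$, with $-1-\mu_j$ in place of $\mu_j-1$. The matrix $C$ is close to $I$, and the inverse squares of its normalized singular values are the eigenvalues of $C^{-1}RC^{-T}S$. These are close to the distinct numbers $0,\kappa_1,\dots,\kappa_{m-1}$. This is property 5. ∎

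### 3.3 A quadratic lower bound

Let $w_i^\pm=(x_i^\pm,y_i^\pm)\in\mathbb R^m\times\mathbb R^m$ span the kernel of $M^\pm(\zeta_i)$, and put $s_i=\sqrt{a_i+b_i}$. The $s_i$ are positive and distinct, and
$$(A^\pm+b_iI)x_i^\pm=s_iC^\pm y_i^\pm,\qquad(B^\pm+a_iI)y_i^\pm=s_i(C^\pm)^Tx_i^\pm.\tag{3}$$
We have $(\partial_b-\partial_a)M^\pm=I\oplus(-I)$. By (F1) and Lemma 5(2), we can scale these vectors so that
$$\|x_i^\pm\|^2-\|y_i^\pm\|^2=\pm1.\tag{4}$$
From now on $A=A^+\oplus A^-$, $B=B^+\oplus B^-$ and $C=C^+\oplus C^-$, all of size $4k$. For $\lambda\in\mathbb C$ with $|\lambda|=1$, put
$$x_i(\lambda)=x_i^+\oplus\lambda x_i^-,\qquad y_i(\lambda)=y_i^+\oplus\lambda y_i^-.$$
By (4) these two vectors have the same nonzero norm. We call them a *contact pair*.

**Lemma 6.** *For unit vectors $x,y\in\mathbb C^{4k}$ one has $|x^*Cy|^2\le x^*Ax+y^*By$. Equality holds exactly when $(x,y)$ is a positive multiple of a contact pair, up to the phases of $x$ and $y$.*

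*Proof.* Let $M$ be the matrix of the datum $(A,I,B,I,C)$. It is $M^+\oplus M^-$ up to a permutation. For $w=(x,y)$ and $s=\sqrt{a+b}$,
$$w^*M(a,b)w=\big(x^*Ax+y^*By-|x^*Cy|^2\big)+|x^*Cy-s|^2.\tag{5}$$
Adjust the phase of $y$ so that $x^*Cy\ge0$, and take the point of $\mathcal C$ with $s=x^*Cy$. Lemma 5(1) gives the inequality.

If equality holds, then $w\in\ker M(a,b)$. Hence $(a,b)=\zeta_i$ for some $i$, and $w$ is a combination of $w_i^+$ and $w_i^-$. By (4) and $\|x\|=\|y\|$, the two coefficients have equal modulus. Conversely, for a normalized contact pair the left side of (5) vanishes at $\zeta_i$, so both nonnegative terms on the right vanish. ∎

We next show that there are few linear relations among contact pairs. For a sign $\sigma$ and $c\in\mathbb C^K$, define
$$X^\sigma(c)=\sum_ic_i\,x_i^+(x_i^\sigma)^T,\qquad Y^\sigma(c)=\sum_ic_i\,y_i^+(y_i^\sigma)^T,$$
$$Z^\sigma(c)=\sum_ic_is_i\,x_i^+(y_i^\sigma)^T,\qquad\hat Z^\sigma(c)=\sum_ic_is_i\,y_i^+(x_i^\sigma)^T.$$
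Let $\Phi^\sigma=(X^\sigma,Y^\sigma)$ and $\Psi^\sigma=(Z^\sigma,\hat Z^\sigma)$. The maps $\Phi^\sigma$ will describe the marginals of a coupling, and the maps $\Psi^\sigma$ its range. For $J\subseteq\{1,\dots,K\}$, write $\operatorname{rank}_J$ for the rank of the restriction to $\mathbb C^J$.

**Lemma 7.** *The following hold.*

1. *$\operatorname{rank}_J\Psi^\sigma\ge\operatorname{rank}_J\Phi^\sigma-4k$ for all $J$ and $\sigma$.*
2. *$\operatorname{rank}\Phi^+\ge3k^2-k$.*
3. *$\dim_{\mathbb C}\ker\Phi^-\le2k$.*

*Proof.* We drop the superscript $\sigma$ from the maps, and write $ac=(a_ic_i)_i$ and $bc=(b_ic_i)_i$. By (3),
$$\begin{aligned}A^+X(c)+X(bc)&=C^+\hat Z(c),&\quad X(c)A^\sigma+X(bc)&=Z(c)(C^\sigma)^T,\\ B^+Y(c)+Y(ac)&=(C^+)^TZ(c),&\quad Y(c)B^\sigma+Y(ac)&=\hat Z(c)C^\sigma.\end{aligned}\tag{6}$$

If $\Psi(c)=0$, then $A^+X(c)=X(c)A^\sigma$ and $B^+Y(c)=Y(c)B^\sigma$. By (F2) and Lemma 5(5), $\dim\Phi(\ker\Psi)\le2m=4k$. This proves the first claim.

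If $\Phi(c)=0$, then $C^+\hat Z(c)=Z(c)(C^\sigma)^T$ and $(C^+)^TZ(c)=\hat Z(c)C^\sigma$. So $Z(c)$ determines $\hat Z(c)$, and
$$C^+(C^+)^TZ(c)=Z(c)(C^\sigma)^TC^\sigma.$$
By (F2), $\dim\Psi(\ker\Phi)\le m$. Therefore
$$\dim\ker\Phi\le\dim(\ker\Phi\cap\ker\Psi)+2k.\tag{7}$$
For the rest of the proof let $c\in\ker\Phi\cap\ker\Psi$.

**The case $\sigma=+$.** By (6) we also have $X(bc)=Y(ac)=0$. Hence
$$\sum_ic_i\,(w_i^+)^TM_{\dot q}(\zeta_i)\,w_i^+=0\qquad\text{for every datum }\dot q.$$
By (F1), the derivative of $q\mapsto D_q(\zeta_i)$ at $q^+$ in the direction $\dot q$ is $\pi_i(w_i^+)^TM_{\dot q}(\zeta_i)w_i^+$, with $\pi_i>0$. The surjectivity in Lemma 5(4) now gives $\sum_i(c_i/\pi_i)\,p(\zeta_i)=0$ for all $p\in\mathcal P_m$. So $\ker\Phi\cap\ker\Psi$ has codimension at least $3k^2+k$, and (7) gives the second claim.

**The case $\sigma=-$.** By (7) it suffices to show that $c=0$. Let $V=\sum_i(c_i/s_i)\,x_i^+(y_i^-)^T$. From (3),
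$$A^+V+VB^-=C^+Y(c)+X(c)C^--Z(c)=0.$$
Lemma 5(1) at the origin gives $A^+,B^-\succ0$. Hence $V=0$ by (F2).

We conclude with a residue argument of the kind used for Lax matrices. Put
$$T^\pm(\xi)=\begin{pmatrix}-A^\pm&C^\pm\\-\xi(C^\pm)^T&B^\pm+\xi I\end{pmatrix},\qquad N_i=\begin{pmatrix}x_i^+\\s_iy_i^+\end{pmatrix}\begin{pmatrix}x_i^-\\-y_i^-/s_i\end{pmatrix}^{T}\neq0.$$
Equations (3) give $T^+(s_i^2)N_i=b_iN_i=N_iT^-(s_i^2)$. The four blocks of $\sum_ic_iN_i$ are $X(c)$, $-V$, $\hat Z(c)$ and $-Y(c)$, so this sum is zero. Since $T^\pm$ are affine in $\xi$, it follows that
$$T^+(\xi)\Theta(\xi)=\Theta(\xi)T^-(\xi),\qquad\text{where }\Theta(\xi)=\sum_i\frac{c_iN_i}{\xi-s_i^2}.$$
Now $\det(bI-T^\pm(\xi))=(-1)^mD^\pm(\xi-b,b)$. By Lemma 5(3), $D^+$ and $D^-$ have finitely many common complex zeros. So $T^+(\xi)$ and $T^-(\xi)$ have no common eigenvalue for all but finitely many $\xi$, and (F2) gives $\Theta\equiv0$. The numbers $s_i^2$ are distinct, hence $c=0$. ∎

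**Theorem 8.** *Let $n\ge8$ and $k=\lfloor n/8\rfloor$.*

1. *There are $\rho,\nu\in\mathcal D(\mathbb C^n)$, both of rank at most $4k$, such that every optimal coupling has rank at least $7k^2-15k$.*
2. *The same lower bound holds on a nonempty open set of pairs of positive definite states.*

*In particular,*
$$\tfrac7{64}n^2-O(n)\le N(n)\le n^2 .$$

*Proof.* **Choice of the states.** Consider a finite family of contact pairs $(x_{i_\ell}(\lambda_\ell),y_{i_\ell}(\lambda_\ell))$ with weights $\omega_\ell>0$. Put
$$\rho_0=\sum_\ell\omega_\ell\,x_{i_\ell}(\lambda_\ell)x_{i_\ell}(\lambda_\ell)^*,\qquad\nu_0=\sum_\ell\omega_\ell\,y_{i_\ell}(\lambda_\ell)y_{i_\ell}(\lambda_\ell)^*,$$
$$p_i=\sum_{\ell:\,i_\ell=i}\omega_\ell,\qquad z_i=\sum_{\ell:\,i_\ell=i}\omega_\ell\bar\lambda_\ell .$$
Then $\operatorname{Tr}\rho_0=\operatorname{Tr}\nu_0$. The upper left $m\times m$ blocks of $(\rho_0,\nu_0)$ form $\Phi^+(p)$, and the upper right blocks form $\Phi^-(z)$. Every $(p,z)$ with $p_i>|z_i|$ for all $i$ arises from such a family.

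Choose $z^0\in\mathbb C^K$ so that $\Phi^-(z^0)$ lies in no proper subspace of $\operatorname{im}\Phi^-$ of the form $\Phi^-(\mathbb C^J)$. Writing $|z|=(|z_i|)_i$, define
$$\mathcal S_J=\big\{\Phi^+(|z|+p'):\ z\in z^0+\ker\Phi^-,\ p'\in\mathbb R^J\big\}.$$
By Lemma 7(3), this semialgebraic set has real dimension at most $4k+\operatorname{rank}_J\Phi^+$. The map $\Phi^+$ has real coefficients, so $\Phi^+(\mathbb R^K)$ has real dimension $\operatorname{rank}\Phi^+$. We can therefore choose $p^0\in\mathbb R^K$ with all $p_i^0>|z_i^0|$ such that
$$\Phi^+(p^0)\notin\mathcal S_J\quad\text{whenever}\quad\operatorname{rank}_J\Phi^+<\operatorname{rank}\Phi^+-4k.\tag{8}$$
Let $\rho_0,\nu_0$ come from a family with parameters $(p^0,z^0)$. Our conditions are invariant under positive scaling of $(p^0,z^0)$, so we may assume that both traces are $1$.

Put $\eta=1/\|C\|$, with the operator norm. Define isometries $\mathbb C^{4k}\to\mathbb C^{8k}\subseteq\mathbb C^n$ by
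$$U_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad U_2=\begin{pmatrix}\eta C\\(I-\eta^2C^TC)^{1/2}\end{pmatrix}.$$
Then $U_1^*U_2=\eta C$. Set $\rho=U_1\rho_0U_1^*$ and $\nu=U_2\nu_0U_2^*$.

**The optimal plans.** The vectors of any plan between $\rho$ and $\nu$ lie in the ranges of these states, so they have the form $U_1x_\ell$ and $U_2y_\ell$. By Lemma 6 the cost satisfies
$$2-2\eta^2\sum_\ell\omega_\ell|x_\ell^*Cy_\ell|^2\ \ge\ 2-2\eta^2\operatorname{Tr}(A\rho_0+B\nu_0).$$
Equality holds exactly when every $(x_\ell,y_\ell)$ is a contact pair up to scaling and phases. The family defining $\rho_0,\nu_0$ gives such a plan. Hence every optimal plan is of this kind.

Fix an optimal plan with coupling $\tau$. After absorbing norms into the weights, it is a family of contact pairs with parameters $(p,z)$, where $\Phi^+(p)=\Phi^+(p^0)$ and $\Phi^-(z)=\Phi^-(z^0)$. Let
$$J_1=\{i:p_i>0\},\qquad J_2=\{i:p_i>|z_i|\}.$$
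The vector $z$ is supported in $J_1$. By the choice of $z^0$ and Lemma 7(3), $\operatorname{rank}_{J_1}\Phi^-=\operatorname{rank}\Phi^-\ge4k^2-2k$. The vector $p-|z|$ is supported in $J_2$, so $\Phi^+(p^0)\in\mathcal S_{J_2}$. By (8) and Lemma 7(2), $\operatorname{rank}_{J_2}\Phi^+\ge3k^2-5k$. Lemma 7(1) now yields
$$\operatorname{rank}_{J_1}\Psi^-\ge4k^2-6k,\qquad\operatorname{rank}_{J_2}\Psi^+\ge3k^2-9k.\tag{9}$$

**The rank.** The range of $\tau$ is isomorphic to the span $\mathcal R$ of the matrices
$$Q_i(\lambda)=\bar\lambda\,x_i(\lambda)y_i(\lambda)^T=\begin{pmatrix}\bar\lambda\,x_i^+(y_i^+)^T&x_i^+(y_i^-)^T\\x_i^-(y_i^+)^T&\lambda\,x_i^-(y_i^-)^T\end{pmatrix}$$
over the pairs $(i,\lambda)$ occurring in the plan. Project $\mathcal R$ onto the two off-diagonal blocks. The image has dimension $\operatorname{rank}_{J_1}\Psi^-$.

For $i\in J_2$, the inequality $p_i>|z_i|$ means that two different phases $\lambda,\lambda'$ occur with the index $i$. The difference $Q_i(\lambda)-Q_i(\lambda')$ lies in the kernel of the projection, and its upper left block is a nonzero multiple of $x_i^+(y_i^+)^T$. Since $\hat Z^+=(Z^+)^T$, the kernel has dimension at least $\operatorname{rank}_{J_2}\Psi^+$. Adding the two bounds in (9) gives $\operatorname{rank}\tau\ge7k^2-15k$.

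**An open set.** Let $\mathcal Z$ be the set of pairs of states having an optimal coupling of rank less than $7k^2-15k$. The separable states of such rank form a compact set. Thus a limit of points of $\mathcal Z$ lies in $\mathcal Z$ whenever the values of $W_2^2$ converge to its value at the limit.

Being convex and lower semicontinuous, $W_2^2$ is continuous at positive definite pairs and along every closed segment. If $\mathcal Z$ were dense, it would therefore contain all positive definite pairs. Following the segment from $(I/n,I/n)$ to $(\rho,\nu)$, we would get $(\rho,\nu)\in\mathcal Z$, a contradiction. So the complement of $\mathcal Z$ contains a nonempty open set, which we intersect with the open dense set of positive definite pairs.

The bounds on $N(n)$ follow from the first claim and Theorem 2. ∎

**Remark 9.** Any coupling of the states in Theorem 8(1) has rank at most $16k^2$. Optimality thus forces a fraction $7/16-o(1)$ of the largest possible rank. The lower bound exceeds the classical value $2n-1$ for all $n\ge40$.

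## 4 Concluding application and perspectives

The order $t$ relaxation of [CM25] minimizes $L(f)$ over Hermitian linear functionals $L$ on polynomials of degree at most $2t$ in $(x,\bar x,y,\bar y)$. The constraints are $L(xx^*)=\rho$, $L(yy^*)=\nu$, and nonnegativity on the truncated quadratic module of $\{\|x\|=\|y\|=1\}$. Let $\mathbf M_j(L)$ be the moment matrix indexed by monomials of degree at most $j$. The functional $L$ is *flat* if $\operatorname{rank}\mathbf M_t(L)=\operatorname{rank}\mathbf M_{t-1}(L)$.

**Corollary 10.** *Let $(\rho,\nu)$ be as in either part of Theorem 8.*

1. *For all large $t$, every optimal solution $L$ satisfies $\operatorname{rank}\mathbf M_2(L)\ge7k^2-15k$.*
2. *If $n\ge64$, no optimal solution at the minimal order $t=2$ is flat.*

*Proof.* The convergence proof in [CM25, Section 3.2] applies to any Hermitian quartic cost. It shows that every sequence of optimal solutions with $t\to\infty$ has a subsequence whose moments of degree at most $4$ converge to those of an optimal plan. The matrix $L(xx^*\otimes yy^*)$ is a principal submatrix of $\mathbf M_2(L)$. The first claim follows from Theorem 8 and lower semicontinuity of the rank.

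By the flat extension theorem [CF00], a flat solution at order $2$ is represented by a measure on the product of the spheres with $\operatorname{rank}\mathbf M_1(L)\le4n+1$ atoms. If the solution is optimal, this measure is an optimal plan. But for $k\ge8$ one has $4n+1\le32k+29<7k^2-15k$. ∎

**Perspectives.** We have determined the order of $N(n)$ but not its leading constant. A factor $4$ in the lower bound is lost when the matrix $C$ is realized by two subspaces of a space of twice its size. A construction with $C=I$ would avoid this loss.

Our construction is perturbative and concerns exactly optimal plans. It gives no estimate of the size of the open set in Theorem 8, and no lower bound for plans that are optimal up to a fixed error. It would be useful to know the size of optimal plans between random states.

Finally, the proof of Theorem 2 applies to every continuous unitarily invariant cost, whereas identity (5) is specific to the order $2$. We do not know whether the quadratic lower bound holds for the other finite orders considered in [BF26].
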